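# A Short Proof of the Oracle Inequality for Wavelet Model Selection in Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leblanc and Letué gave a Kullback-Leibler oracle inequality for a penalized maximum likelihood estimator in Poisson regression. Their proof relies on a Talagrand-type inequality for Poisson processes. We give an elementary proof, with the same penalty and the same leading constant. We average the likelihood ratio against one Gaussian law per model, translate this law, and apply Jensen's inequality. This step holds for arbitrary linear models and needs no truncation. We also show that a boundary case of the original statement requires a correction, which our theorem includes.

**Keywords and phrases:** Gaussian mixture, Kullback-Leibler risk, model selection, oracle inequality, Poisson regression, wavelets.

## 1 Introduction

Suppose that independent counts $Y_1,\dots,Y_n$ are recorded at fixed points $x_1,\dots,x_n$ of $[0,1]$, and that $Y_i$ is Poisson with mean $\mu_i=e^{f(x_i)}$. The function $f$ is to be estimated. Writing $h_i=h(x_i)$, the likelihood contrast and the Kullback-Leibler loss are

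$$\gamma_n(h)=\frac1n\sum_{i=1}^n(e^{h_i}-Y_ih_i),\qquad K(f,h)=\frac1n\sum_{i=1}^n\big(e^{h_i}-e^{f_i}-e^{f_i}(h_i-f_i)\big).$$

Let $(S_m)_{m\in\mathcal M}$ be linear spaces of dimensions $D_m$. We denote by $\hat f_m$ and $\bar f_m$ the minimizers of $\gamma_n$ and of $K(f,\cdot)$ over $S_m$, when they exist. Given a threshold $R$, call $m$ *admissible* if $\hat f_m$ exists and is bounded by $R$ in absolute value on the design. The selected model is

$$\hat m=\arg\min_{m\text{ admissible}}\big(\gamma_n(\hat f_m)+\mathrm{pen}(m)\big).\tag{1.1}$$

If no model is admissible, we put $\hat f_{\hat m}=0$.

The main result of (Leblanc & Letué 2006), their Theorem 3.1, is an oracle inequality for $\hat f_{\hat m}$ over wavelet models. Its proof follows the scheme of (Birgé & Massart 2001). The noise term is split at $\bar f_{\hat m}$. One part is a truncated chi-square statistic, controlled by the Talagrand-type inequality of (Reynaud-Bouret 2003), and the other is controlled by Bernstein's inequality. The parts are recombined through a Pythagorean identity and four tuning parameters, and the resulting tail bound is integrated.

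Here all these steps are replaced by Proposition 4.1, which bounds the whole noise term, for every outcome, through a random variable of mean one. Beyond convexity, the proof of the theorem uses only the Poisson and Gaussian Laplace transforms, Taylor's formula, and the inequalities of Jensen, Markov and Cauchy-Schwarz.

We know of no other proof of this theorem. In (Abramovich & Grinshtein 2016) a similar inequality is obtained for generalized linear models with bounded variance function, a condition which the Poisson family does not meet. In (Baraud 2010) Poisson noise is allowed, but the estimator is a least squares one, and the proof uses generic chaining and a large numerical constant in the penalty.

The tools we use are known. Mixtures of likelihood ratios are used in (Robbins 1970), and for exponential families in (Chowdhury, Saux, Maillard & Gopalan 2023) and (Lee, Yun & Jun 2024). Comparing a Gaussian prior with a Gaussian law centred at the point of interest is a standard PAC-Bayesian device; see (Kakade & Ng 2004), (Catoni & Giulini 2017) and, as a substitute for chaining, (Zhivotovskiy 2024). Summing weighted likelihood ratios over the models is in the spirit of (Barron & Cover 1991). The convexity argument of Proposition 4.2 is that of (Barron & Sheu 1991), which Leblanc and Letué also adapt.

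The closest work in method is (Lerasle & Roche 2026), where PAC-Bayesian bounds and convex localization are applied to a single Poisson model with Gaussian design. What we add is a choice of the Gaussian law and of its translation that produces the Kullback-Leibler loss and the random penalty of Leblanc and Letué directly.

Section 2 fixes the notation. Section 3 states the theorem and compares it with the original wording. Section 4 contains the proofs. An elementary lemma and a counterexample are left to the Appendix.

## 2 Wavelets and notations

Functions are identified with their vectors of values on the design. For $u,v\in\mathbb R^n$ we write

$$u\cdot v=\sum_iu_iv_i,\qquad \langle u,v\rangle_n=\frac{u\cdot v}{n},\qquad |u|_n^2=\langle u,u\rangle_n,\qquad |u|_\infty=\max_i|u_i|.$$

Let $n=2^J$, and let $(\phi_\lambda)$ be a basis of compactly supported wavelets on $[0,1]$. The set $\Lambda_l$ indexes the scaling function and the wavelets of levels $0,\dots,l-1$, so it has $2^l$ elements. We fix a maximal level $L_n\le J$ and put $N=2^{L_n}$.

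## 3 Wavelet model selection

### 3.1 Wavelet models

For $m\subset\Lambda_{L_n}$, let $S_m$ be the span of $(\phi_\lambda)_{\lambda\in m}$ and $D_m$ the cardinality of $m$. As in (Leblanc & Letué 2006), $\mathcal M$ is one of two collections:

1. the sets $\Lambda_l$, $0\le l\le L_n$;
2. the set $\Lambda_0$ and all $m$ with $\Lambda_{l-1}\subsetneq m\subset\Lambda_l$ for some $1\le l\le L_n$.

At any point, a bounded number of wavelets of level $j$ are nonzero, and each is $O(2^{j/2})$. Summing over $j<l$ and using $D_m\ge2^{l-1}$ gives a constant $b^{loc}$, depending only on the basis, such that

$$\Big|\sum_{\lambda\in m}a_\lambda\phi_\lambda\Big|_\infty\le b^{loc}D_m^{1/2}\max_{\lambda\in m}|a_\lambda|\qquad(m\in\mathcal M).\tag{3.1}$$

### 3.2 Oracle inequality

The assumptions and the penalty are those of the original theorem.

**Assumption 1.** *The vectors $\phi_\lambda$, $\lambda\in\Lambda_J$, are orthonormal for $\langle\cdot,\cdot\rangle_n$.*

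**Assumption 2.** *$N\le n^{1-\theta}$, for a fixed $\theta\in\,]1/2,1[$.*

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Fix $\alpha,B>0$, $\tau\in\,]0,1[$ and positive weights $\mathcal L_m$ with $\sum_{m\in\mathcal M}e^{-\mathcal L_mD_m}\le\Sigma$. Set*

$$\mathrm{pen}(m)=e^{|\hat f_m|_\infty+B+\tau}\Big(\frac{c_1}2+c_2\mathcal L_m\Big)\frac{D_m}n,\qquad c_1=(1+\alpha)^4,\qquad c_2=(1+\alpha)^4\Big(1+\frac6\alpha\Big).$$

*Let $R\in[B,B+\tau]$ and $\delta\in\,]0,\tau]$, and put $B'=\min(B,R-\delta)$. Whenever $|f|_\infty\le B$ and $n\ge1$, there is an event $\Omega_n$ with $\mathbb P(\Omega_n^C)\le c(B,b^{loc},\delta,\theta)/n^2$ such that*

$$\mathbb E\big(K(f,\hat f_{\hat m})\mathbf 1_{\Omega_n}\big)\le\frac{(1+\alpha)^2}{\alpha}\min_{m\in\mathcal M,\ |\bar f_m|_\infty\le B'}\Big(K(f,\bar f_m)+2\,\mathbb E\big(\mathrm{pen}(m)\mathbf 1_{\Omega_n}\big)\Big)+\frac{2C\Sigma}n,\tag{3.2}$$

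*where $C=(1+1/\alpha)\,c_2\,e^{2B+\tau}$.*

*More precisely, let $m$ be any model with $|\bar f_m|_\infty\le B$, and let $A_m=\Omega_n\cap\{m\text{ is admissible}\}$. Then*

$$\mathbb E\big(K(f,\hat f_{\hat m})\mathbf 1_{A_m}\big)\le\frac{(1+\alpha)^2}{\alpha}\Big(K(f,\bar f_m)+2\,\mathbb E\big(\mathrm{pen}(m)\mathbf 1_{A_m}\big)\Big)+\frac{2C\Sigma}n,\tag{3.3}$$

*and $A_m=\Omega_n$ if $|\bar f_m|_\infty\le B'$.*

The original statement does not list the fixed exponent $\theta$ among the arguments of $c$, but the constant obtained in its proof depends on $\theta$ too (Leblanc & Letué 2006, Section 6.3.5).

In our proof the wavelet structure and the two assumptions serve only to keep $\hat f_m$ close to $\bar f_m$. They can all be dropped if the bound $B$ is imposed in the maximization of the likelihood.

**Corollary 3.1.** *Let $(S_m)$ be any finite family of subspaces of $\mathbb R^n$, with weights as above. Let $\tilde f_m$ minimize $\gamma_n$ over $S_m^B=\{h\in S_m:|h|_\infty\le B\}$. Compute $\mathrm{pen}(m)$ with $\tilde f_m$ in place of $\hat f_m$, and let $\tilde m$ minimize $\gamma_n(\tilde f_m)+\mathrm{pen}(m)$. If $|f|_\infty\le B$, then*

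$$\mathbb E\,K(f,\tilde f_{\tilde m})\le\frac{1+\alpha}\alpha\min_m\Big(\min_{g\in S_m^B}K(f,g)+\mathbb E\,\mathrm{pen}(m)\Big)+\frac{C\Sigma}n.$$

### 3.3 Choice of the threshold $R$

Leblanc and Letué state (3.2) with $R=B'=B$. Their proof begins by comparing the criterion at $\hat m$ with the criterion at $m$. This requires $m$ to be admissible, which does not follow from $|\bar f_m|_\infty\le B$. Section 5.2 shows that the statement with $R=B'=B$ is in fact false. Theorem 3.1 covers the following ways of repairing it.

1. **Keep the inequality.** For $R=B+\delta$, for instance with $\delta=\tau/2$, we have $B'=B$. Then (3.2) is the original inequality, with the original set of models in the minimum.

2. **Keep the estimator.** For $R=B$, inequality (3.2) holds with $B'=B-\delta$, where $\delta$ is arbitrarily small. By (4.4) below, one may even take $\delta=\tau n^{-\beta}$ with $0<\beta<\theta-1/2$ and retain $\mathbb P(\Omega_n^C)=O(n^{-2})$.

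3. **Keep the estimator and all the models.** For $R=B$, inequality (3.3) gives the original bound for every $m$ with $|\bar f_m|_\infty\le B$, on the part of $\Omega_n$ where the comparison is legitimate.

For the Haar basis and $|f|_\infty<B$, no repair is needed. Each $S_m$ then consists of the step functions on a partition, and $e^{\bar f_m}$ is the average of $e^f$ on each cell. Hence $|\bar f_m|_\infty\le|f|_\infty$ for all $m$. Taking $R=B$ and $\delta=\min(\tau,B-|f|_\infty)$ gives the original statement, in which $c$ may depend on $|f|_\infty$.

## 4 Proofs

### 4.1 Proof of the oracle inequality given in Theorem 3.1

Put $\varepsilon=Y-\mu$ and

$$w(h)=e^{|h|_\infty+B},\qquad \|u\|^2=\sum_i\max(1,\mu_i)\,u_i^2.$$

For every $h$ we have

$$\gamma_n(h)-\gamma_n(f)=K(f,h)-\langle\varepsilon,h-f\rangle_n,\tag{4.1}$$

$$\|h-f\|^2\le2\,w(h)\,nK(f,h).\tag{4.2}$$

The identity follows from the definitions, and the inequality from Taylor's formula (Lemma 5.1). We use two propositions, proved in Section 4.3. The first controls the noise.

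**Proposition 4.1.** *For any subspace $S\subset\mathbb R^n$ of dimension $D$, there is a positive random variable $M$ with $\mathbb EM=1$ such that, for every outcome and every $h\in S$,*

$$\varepsilon\cdot(h-f)\le\frac{nK(f,h)}{1+\alpha}+w(h)\Big(\frac{c_1}2D+c_2(1+\log M)\Big).\tag{4.3}$$

The second provides the event $\Omega_n$.

**Proposition 4.2.** *Let $\eta=\delta e^{-B-1}/(2b^{loc})$ and $\Omega_n=\{\max_{\lambda\in\Lambda_{L_n}}|\langle\varepsilon,\phi_\lambda\rangle_n|<\eta/N\}$. Under Assumptions 1 and 2,*

$$\mathbb P(\Omega_n^C)\le2\sqrt n\,\exp\big(e^B-\eta\,n^{\theta-1/2}\big).\tag{4.4}$$

*On $\Omega_n$, for every $m$ with $|\bar f_m|_\infty\le B$, the estimator $\hat f_m$ exists and $|\hat f_m-\bar f_m|_\infty\le\delta$.*

Since $\theta>1/2$, the bound (4.4) is at most $c/n^2$. Proposition 4.2 also shows that $A_m=\Omega_n$ when $|\bar f_m|_\infty\le B'$. So it suffices to prove (3.3).

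Let $M_m$ be the variable that Proposition 4.1 attaches to $S_m$, and set

$$W=\sum_{m\in\mathcal M}e^{-\mathcal L_mD_m}M_m,\qquad\text{so that}\quad\mathbb EW\le\Sigma.$$

The inequality $1+\log x\le x$, at $x=e^{-\mathcal L_mD_m}M_m$, gives $1+\log M_m\le\mathcal L_mD_m+W$. By (4.1) and (4.3), for all $m$ and all $h\in S_m$,

$$\frac\alpha{1+\alpha}K(f,h)\le\gamma_n(h)-\gamma_n(f)+w(h)\Big(\frac{c_1}2+c_2\mathcal L_m\Big)\frac{D_m}n+\frac{c_2w(h)W}n.\tag{4.5}$$

Now fix $m$ with $|\bar f_m|_\infty\le B$, and put $\kappa=c_2e^{2B+\tau}$ and $Z=\varepsilon\cdot(\bar f_m-f)$. On $A_m$, definition (1.1) gives $\gamma_n(\hat f_{\hat m})+\mathrm{pen}(\hat m)\le\gamma_n(\bar f_m)+\mathrm{pen}(m)$ and $c_2w(\hat f_{\hat m})\le\kappa$. We apply (4.5) to $\hat f_{\hat m}\in S_{\hat m}$, and then (4.1) to $\bar f_m$. On $A_m$ this yields

$$\frac\alpha{1+\alpha}K(f,\hat f_{\hat m})\le K(f,\bar f_m)+\mathrm{pen}(m)+\frac{\kappa W-Z}n.\tag{4.6}$$

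It remains to integrate $Z$ over $A_m$. By (4.2), $\mathbb EZ^2\le\|\bar f_m-f\|^2\le2w(\bar f_m)\,nK(f,\bar f_m)$. The Cauchy-Schwarz inequality gives

$$\mathbb E(|Z|\mathbf 1_{A_m})\le\big(2w(\bar f_m)\,nK(f,\bar f_m)\,\mathbb P(A_m)\big)^{1/2}\le\alpha\,nK(f,\bar f_m)+\frac{w(\bar f_m)}{2\alpha}\,\mathbb P(A_m).$$

We have $1/(2\alpha)\le c_2$ and $1\le x+e^{-x}$. Moreover $|\bar f_m|_\infty\le|\hat f_m|_\infty+\tau$ on $A_m$, by Proposition 4.2. Hence, on $A_m$,

$$\frac{w(\bar f_m)}{2\alpha}\le c_2w(\bar f_m)\big(\mathcal L_mD_m+e^{-\mathcal L_mD_m}\big)\le n\,\mathrm{pen}(m)+\kappa\Sigma.$$

Integrating (4.6) over $A_m$ therefore gives

$$\frac\alpha{1+\alpha}\mathbb E\big(K(f,\hat f_{\hat m})\mathbf 1_{A_m}\big)\le(1+\alpha)K(f,\bar f_m)+2\,\mathbb E\big(\mathrm{pen}(m)\mathbf 1_{A_m}\big)+\frac{2\kappa\Sigma}n,$$

which implies (3.3). □

### 4.2 Proof of Corollary 3.1

Inequality (4.5) rests on Proposition 4.1 alone. Fix $m$ and $g\in S_m^B$. For every outcome, $\gamma_n(\tilde f_{\tilde m})+\mathrm{pen}(\tilde m)\le\gamma_n(g)+\mathrm{pen}(m)$. Hence (4.6) holds everywhere, with $\tilde f_{\tilde m}$ and $g$ in place of $\hat f_{\hat m}$ and $\bar f_m$. Take expectations and use $\mathbb EZ=0$. □

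### 4.3 Proofs of the propositions

Both proofs use the bound $e^x\le1+x+x^2$ for $|x|\le1$, and the Poisson Laplace transform

$$\mathbb E\,e^{\varepsilon\cdot u}=e^{\Psi(u)},\qquad\Psi(u)=\sum_i\mu_i(e^{u_i}-1-u_i)\ge0.\tag{4.7}$$

#### 4.3.1 Proof of Proposition 4.1

Let $V=S+\mathbb Rf$, of dimension $d\le D+1$, and let $s=\alpha/(2\alpha+6)$. Let $G$ be a Gaussian vector, independent of $Y$, whose density on $V$ is proportional to $e^{-\|u\|^2/(2s)}$. Write $\mathbb E_G$ for integration in $G$ alone, and $\sigma_i^2=\mathbb E_GG_i^2$. The linear form $u\mapsto u_i$ has norm at most one for $\|\cdot\|$, and $\sum_i\mu_iu_i^2\le\|u\|^2$. Therefore

$$\sigma_i^2\le s,\qquad\sum_i\mu_i\sigma_i^2\le\mathbb E_G\|G\|^2=sd.\tag{4.8}$$

Define

$$M=\mathbb E_G\exp\big(\varepsilon\cdot G-\Psi(G)\big).$$

This variable is positive and finite, and $\mathbb EM=1$ by (4.7) and Fubini's theorem.

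Take $v\in V$ with $|v|_\infty\le1/2$. Translating the variable of integration by $v$ gives

$$M=\mathbb E_G\exp\Big(\varepsilon\cdot(v+G)-\Psi(v+G)-\frac{\|v+G\|^2-\|G\|^2}{2s}\Big).$$

Since $G$ is centred, Jensen's inequality yields

$$\log M\ge\varepsilon\cdot v-\mathbb E_G\Psi(v+G)-\frac{\|v\|^2}{2s}.\tag{4.9}$$

The middle term is explicit. Using $|v_i+\sigma_i^2/2|\le1$ and then (4.8),

$$\begin{aligned}\mathbb E_G\Psi(v+G)&=\sum_i\mu_i\big(e^{v_i+\sigma_i^2/2}-1-v_i\big)\\&\le\sum_i\mu_i\Big(\frac{\sigma_i^2}2+2v_i^2+\frac{\sigma_i^4}2\Big)\le2\|v\|^2+\frac{s(1+s)}2\,d.\end{aligned}$$

Our choice of $s$ gives

$$2+\frac1{2s}=\frac{3(1+\alpha)}\alpha\le\frac{c_2}{2(1+\alpha)},\qquad s(1+s)\le\frac s{1-s}=\frac{c_1}{c_2}.$$

Thus (4.9) implies

$$\varepsilon\cdot v\le\frac{c_2\|v\|^2}{2(1+\alpha)}+\frac{c_1d}{2c_2}+\log M.$$

Given $h\in S$, choose $v=(h-f)/(c_2w(h))$. This is allowed, because $|h-f|_\infty\le w(h)$ and $c_2\ge2$. Multiplying by $c_2w(h)$, we obtain

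$$\varepsilon\cdot(h-f)\le\frac{\|h-f\|^2}{2(1+\alpha)w(h)}+w(h)\Big(\frac{c_1}2d+c_2\log M\Big).$$

Now (4.3) follows from (4.2) and $c_1d/2\le c_1D/2+c_2$. □

#### 4.3.2 Proof of Proposition 4.2

By Assumption 1, each vector $v=\pm\phi_\lambda/\sqrt n$ satisfies $\sum_iv_i^2=1$. Hence $|v|_\infty\le1$ and $\Psi(v)\le\sum_i\mu_iv_i^2\le e^B$. Markov's inequality and (4.7) give

$$\mathbb P\big(\varepsilon\cdot v\ge\eta\sqrt n/N\big)\le\exp\big(e^B-\eta\sqrt n/N\big).$$

Summing over these $2N$ vectors and using Assumption 2 proves (4.4).

Now work on $\Omega_n$, and suppose $|\bar f_m|_\infty\le B$. Let $u=\sum_{\lambda\in m}a_\lambda\phi_\lambda$ satisfy $|u|_\infty=\delta$. Since $\sum_\lambda a_\lambda^2=|u|_n^2$, inequality (3.1) gives $\delta\le b^{loc}\sqrt N\,|u|_n$. Consequently

$$\langle\varepsilon,u\rangle_n<\frac\eta N\sum_{\lambda\in m}|a_\lambda|\le\frac{\eta\,|u|_n}{\sqrt N}\le\frac{e^{-B-1}}2|u|_n^2.$$

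The function $t\mapsto K(f,\bar f_m+tu)$ is minimal at $0$, and its second derivative is at least $e^{-B-1}|u|_n^2$ on $[0,1]$. By (4.1),

$$\gamma_n(\bar f_m+u)-\gamma_n(\bar f_m)\ge\frac{e^{-B-1}}2|u|_n^2-\langle\varepsilon,u\rangle_n>0.$$

So the minimum of $\gamma_n$ over the compact ball $\{h\in S_m:|h-\bar f_m|_\infty\le\delta\}$ is reached at an interior point. As $\gamma_n$ is strictly convex, this point is its unique minimizer over $S_m$. □

## 5 Appendix

### 5.1 Link between the norm and the loss

**Lemma 5.1.** *If $|f|_\infty\le B$, then (4.2) holds for every $h\in\mathbb R^n$.*

*Proof.* Taylor's formula gives $2nK(f,h)\ge\sum_ie^{\min(f_i,h_i)}(h_i-f_i)^2$. Moreover

$$\max(0,f_i)-\min(f_i,h_i)=\max(0,\,-f_i,\,-h_i,\,f_i-h_i)\le B+|h|_\infty.$$

Taking exponentials gives $\max(1,\mu_i)\le w(h)\,e^{\min(f_i,h_i)}$. □

### 5.2 Failure of (3.2) for $R=B'=B$

This example is not used in the proofs. Take the Haar basis, $x_i=(i-1/2)/n$, $L_n=1$, $\mathcal L_m=1$, $\Sigma=1$ and $f=B\,\mathbf 1_{[0,1/2[}$. Both assumptions hold for large $n$, and the only models are $\Lambda_0$ and $\Lambda_1$. Let $T_1$ and $T_2$ be the averages of the counts on the two halves of $[0,1]$. When they are positive, $\hat f_{\Lambda_1}$ takes the values $\log T_1$ and $\log T_2$, and $\hat f_{\Lambda_0}=\log((T_1+T_2)/2)$. Let $\Omega_n$ be any events of probability tending to one on which these estimators, and hence the penalties, are defined.

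The estimator $\hat f_{\Lambda_0}$ tends in probability to $\log((e^B+1)/2)\in\,]0,B[$. By the central limit theorem, $\mathbb P(T_1>e^B)\to1/2$. So for $R=B$, on an event of probability tending to $1/2$, only $\Lambda_0$ is admissible. The left-hand side of (3.2) thus has lower limit at least $K(f,\bar f_{\Lambda_0})/2$, a positive number that does not depend on $n$.

On the other hand $\bar f_{\Lambda_1}=f$, so for $B'=B$ the model $\Lambda_1$ enters the minimum with zero bias. A Poisson variable $X$ satisfies $\mathbb E(X^{-1}\mathbf 1_{X\ge1})\le2\,\mathbb E\big((X+1)^{-1}\big)\le2/\mathbb EX$. Since $e^{|\hat f_{\Lambda_1}|_\infty}\le\sum_{k=1}^2(T_k+T_k^{-1})$, it follows that $\mathbb E(\mathrm{pen}(\Lambda_1)\mathbf 1_{\Omega_n})=O(1/n)$. The right-hand side of (3.2) is therefore $O(1/n)$, whatever the constant $C$, and the inequality fails for large $n$.
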